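# Fuzzy Datalog$^\exists$ without Chase Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existential rules with $t$-norms in their bodies let us draw conclusions from facts that carry degrees of truth. Lanzinger, Sferrazza, Wałęga and Gottlob gave a polynomial-time procedure for weakly acyclic programs of this kind, whose chase is finite, and left guarded and warded programs open. We prove that entailment is P-complete in data complexity for three classes, each properly extending weak acyclicity. Together they contain all guarded, frontier-guarded, warded and weakly sticky programs. We also prove decidability for weakly frontier-guarded programs. As in the earlier work, $t$-norms are evaluated at unit cost and may differ between rules. The results hold for arbitrary $t$-norms when existential heads must have witnesses, and without this requirement for left-continuous $t$-norms. With neither assumption, entailment can be undecidable for a program with two rules.

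## 1 Introduction

Classifiers and link predictors produce facts with confidence scores. To combine such facts with an ontology, one needs rules that propagate the scores and can refer to objects missing from the data. The language $t$-Datalog$^\exists$ of Lanzinger et al. [1] provides both, by interpreting the body of each existential rule with a $t$-norm.

The main result of [1] is that entailment for weakly acyclic programs is P-complete in data complexity. Its proof uses the *truth-greedy chase*, which always performs an inference of highest degree. This requires termination, which fails for simple ontologies such as

$$
\begin{aligned}
\mathit{Person}(x)&\to\exists y\,\mathit{Parent}(x,y),\\
\mathit{Parent}(x,y)&\to \mathit{Person}(y),\\
\mathit{Parent}(x,y)\odot_{\mathrm{prod}}\mathit{Affected}(x)&\to \mathit{Carrier}(y),\\
\mathit{Parent}(x,y)\odot_{\text{Ł}}\mathit{Carrier}(y)&\to \mathit{Screen}(x).
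\end{aligned}
$$

If $\mathit{Person}(\mathit{ann})$ has degree $0.9$ and $\mathit{Affected}(\mathit{ann})$ has degree $0.8$, then $\mathit{Screen}(\mathit{ann})$ follows with degree $0.62$. The truth-greedy chase never derives it, because it generates ancestors of degree $0.9$ forever. Reasoning with guarded, weakly guarded and warded programs is accordingly posed as an open problem in [1, Section 6].

The classical algorithms for these fragments [2, 9, 10] rely on the chase repeating finitely many patterns. With degrees attached, there can be infinitely many patterns. Moreover, a derivation that is classically redundant may have a higher degree than all shorter ones.

Related results avoid this difficulty in various ways. Pasi and Peñaloza [22] treat the much weaker language DL-Lite, and Borgwardt et al. [7] fix a finite set of degrees. The algorithms of Bourgaux et al. [8] concern particular provenance semirings for Horn description logics. MV-Datalog$^\pm$ [21] uses only the Łukasiewicz $t$-norm and has a different existential quantifier. Decidability itself is not a given, since fuzzy $\mathcal{EL}$, which allows conjunctions in heads, is undecidable under the Łukasiewicz $t$-norm [6]. To our knowledge, weak acyclicity has remained the best tractability condition for $t$-Datalog$^\exists$.

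Under the assumptions stated in the abstract, which Section 2 makes precise, we obtain the following.

- Every derivable atom has a derivation of maximal degree, even if the chase is infinite. These derivations define a universal model (Section 3).
- For a class containing all weakly acyclic and all frontier-guarded programs, the truth-greedy chase can be cut off at a computable depth that depends neither on the data nor on the $t$-norms. Entailment is P-complete in data complexity (Section 4).
- The same complexity holds for a class containing all weakly acyclic and all warded programs, and for weakly sticky programs (Section 5).
- Decidability transfers from the classical setting for every class closed under annotating predicates, including weakly frontier-guarded programs. Weakly guarded programs are ExpTime-complete in data complexity if they use the minimum together with either the Łukasiewicz or the product $t$-norm, and degrees are rationals in binary (Section 6).

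## 2 Datalog$^\exists$ over $t$-Norms and Its Fragments

**Programs and datasets.** A *$t$-norm* is a commutative, associative and monotone operation on $[0,1]$ with identity $1$. Examples are the minimum, the product, and $a\odot_{\text{Ł}}b=\max\{0,a+b-1\}$. Call a function $[0,1]^m\to[0,1]$ *conjunctive* if it is monotone and never exceeds any of its arguments. Every $t$-norm is conjunctive, and so is every constant, viewed as a nullary function.

A *program* $\Pi$ is a finite set of rules

$$r:\quad B_1\odot_r\cdots\odot_r B_m\to\exists\mathbf z\,H\qquad(m\ge1),$$

where $\odot_r$ is a $t$-norm and the arguments of all atoms are variables. The *frontier* of $r$ consists of the body variables that occur in $H$. We write $\ell$ for the maximal body length and $w\ge1$ for a bound on arities.

A *fuzzy dataset* $\mathcal D$ assigns degrees in $(0,1]$ to finitely many atoms over constants, called *facts*. A *goal* $G$ is an atom over constants. We assume that both use only predicates of $\Pi$, and we write $C$ for the set of constants in $\mathcal D$ and $G$.

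**Semantics.** An interpretation $\mathcal I$ assigns a degree in $[0,1]$ to every atom over constants and nulls. It is a *model* if $\mathcal I(A)\ge\mathcal D(A)$ for all facts $A$ and, for every rule $r$ and every grounding $\rho$ of its body,

$$\mathcal I(\rho B_1)\odot_r\cdots\odot_r\mathcal I(\rho B_m)\;\le\;\sup_{\mathbf b}\ \mathcal I(\rho H[\mathbf z\mapsto\mathbf b]).$$

This is the case $K=1$, for which the complexity results of [1] are stated. Adapting a term of Hájek [16], we call a model *witnessed* if each such inequality holds with a single tuple $\mathbf b$ in place of the supremum.

**Reasoning and complexity.** The problem Entailment asks, given $\Pi$, $\mathcal D$, $G$ and $c\in[0,1]$, whether $\mathcal I(G)\ge c$ in every witnessed model. In data complexity, $\Pi$ is fixed. Following [1], storing a degree, comparing two degrees and evaluating a $t$-norm have unit cost.

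For left-continuous $t$-norms, quantifying over all models gives the same problem (Theorem 6). The definition in [1] quantifies over all models, but the soundness proof for the chase [1, Theorem 9] selects a witness for each head. The next proposition shows that some assumption is needed, both there and here.

**Proposition 1.** *There are a $t$-norm computable on the rationals and a non-recursive program with two rules for which entailment over all models is undecidable.*

*Proof.* For $i\ge1$ let $l_i=2^{-i}$. Put $u_i=(2-2^{-n-2})l_i$ if the $i$th Turing machine halts after exactly $n$ steps, and $u_i=2l_i$ if it never halts. Let $x\odot y=l_i$ if $x,y\in[l_i,u_i)$ for some $i$, and let $x\odot y=\min\{x,y\}$ otherwise. This is an ordinal sum of drastic $t$-norms, hence a $t$-norm [18]. For rational $x\in[l_i,2l_i)$, a simulation of bounded length decides whether $x\ge u_i$. So $\odot$ is computable.

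Take the rules $A(x)\to\exists z\,R(x,z)$ and $R(x,z)\odot B(x)\to Q(x)$. Give $A(a)$ degree $2l_i$ and $B(a)$ degree $3l_i/2$. If the machine halts, every model gives some $R(a,b)$ degree at least $u_i$, and hence gives $Q(a)$ degree at least $3l_i/2$. Otherwise, give atoms $R(a,b_1),R(a,b_2),\dots$ degrees in $[l_i,2l_i)$ converging to $2l_i$. This yields a model in which $Q(a)$ has degree $l_i$. ∎

**Triggers and derivations.** We regard Skolem terms as nulls. A *trigger* is a pair $(r,\rho)$ of a rule and a grounding. Its head $H(r,\rho)$ is $\rho H$ with each existential variable $z$ replaced by $f_{r,z}(\mathbf t)$, where $\mathbf t$ is the image of the frontier. The trigger *creates* these nulls. Constants have *depth* $0$, and the depth of $f(\mathbf t)$ is one more than the maximal depth in $\mathbf t$, taking $\max\emptyset=0$. The terms *of an atom* are its arguments.

A *derivation* is a finite ordered tree of atoms whose leaves are facts. Each inner node carries a trigger $(r,\rho)$, is labelled $H(r,\rho)$, and has children $\rho B_1,\dots,\rho B_m$. Its *value* $\mathrm{val}(d)$ is computed bottom-up, using $\mathcal D$ at the leaves and $\odot_r$ at the inner nodes.

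**Classical fragments.** The *affected* positions form the least set containing all positions of existential variables and all head positions of frontier variables whose body positions are all affected. A body variable is *harmful* if all its body positions are affected, and *harmless* otherwise. A program is

- *guarded* or *frontier-guarded* if each rule has a body atom containing all its body variables or all its frontier variables, respectively [3, 9];
- *weakly guarded* or *weakly frontier-guarded* if this is required only of the harmful ones among these variables [3, 9];
- *warded* if each rule with harmful frontier variables has a body atom that contains them all and shares only harmless variables with the other body atoms [2].

The *dependency graph* [14] has an edge from each body position of a frontier variable to each of its head positions. It also has a special edge from that body position to each existential position of the rule. The *rank* of a position is the supremum of the numbers of special edges on paths ending there. A program is *weakly acyclic* if all ranks are finite.

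Finally, mark in each rule the body variables missing from the head. Then repeatedly mark a frontier variable $x$ of a rule if some body atom of $\Pi$ has the predicate of that rule's head and has marked variables at all head positions of $x$. A program is *weakly sticky* [11] if every variable occurring more than once in a body is unmarked or occurs there at a position of finite rank.

**Two larger fragments.** A body variable $x$ of $r$ is *$k$-bounded* if $\rho(x)$ has depth at most $k$ whenever $(r,\rho)$ occurs in a derivation from any dataset.

**Definition 2.** A program is *eventually guarded* if, for some $k$, every rule with a frontier variable that is not $k$-bounded has a *guard*: a body atom containing the whole frontier. It is *eventually warded* if, for some $k$, every such rule has a *ward*: a body atom that contains all frontier variables that are not $k$-bounded and shares only $k$-bounded variables with the other body atoms.

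Similar combinations of guardedness with restrictions on nulls appear in [15, 20]. By induction on derivations, nulls occur only at affected positions, and a term at a position of rank $i$ has depth at most $i+1$. Hence weakly acyclic programs belong to both classes, frontier-guarded programs to the first, and warded programs to the second. Weakly acyclic programs are also weakly sticky. The rule $R(x,y)\to\exists z\,R(y,z)$ lies in all three classes and is not weakly acyclic.

**Theorem 3 (Main theorem).** *For arbitrary $t$-norms, Entailment is P-complete in data complexity for eventually guarded programs, for eventually warded programs, and for weakly sticky programs. If the $t$-norms are left-continuous, the same holds for entailment over all models.*

Hardness is inherited from Datalog [13], by giving all facts degree $1$. The upper bounds are Theorems 10, 11 and 12. The first two classes are closed under adding a rule $\varphi\to\mathit{Goal}$ with a fresh nullary head, so for them the theorem also covers fixed conjunctive queries.

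## 3 Optimal Derivations and Fuzzy Universal Models

In this section $\Pi$ is arbitrary. We show that entailment is decided by a single finite derivation.

For trees over a finite ranked alphabet, let $\trianglelefteq$ be the least relation such that

- $s\trianglelefteq a(t_1,\dots,t_n)$ whenever $s\trianglelefteq t_i$ for some $i$, and
- $a(s_1,\dots,s_n)\trianglelefteq a(t_1,\dots,t_n)$ whenever $s_i\trianglelefteq t_i$ for all $i$.

We compare tuples componentwise. *Higman's theorem* [17] states that every infinite sequence of $m$-tuples of such trees has members $\mathbf s_i\trianglelefteq\mathbf s_j$ with $i<j$. Consequently, every set of $m$-tuples has a *basis*: a finite subset such that each member of the set lies above a member of the subset.

If every symbol denotes a conjunctive function, induction on $\trianglelefteq$ gives

$$s\trianglelefteq t\quad\Longrightarrow\quad\mathrm{val}(s)\ge\mathrm{val}(t).\tag{1}$$

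This is a tree version of the absorption order on monomials used in semiring provenance [12].

Let $V$ be the closure of $0$, $1$ and the degrees in $\mathcal D$ under the $t$-norms of $\Pi$.

**Lemma 4.** *Every nonempty subset of $V$ has a maximum.*

*Proof.* Represent each member by an expression tree and take a basis of these trees. By (1), the largest value in the basis is the maximum. ∎

Let $\mathcal M(A)$ be the maximal value of a derivation of $A$, or $0$ if there is none. Derivations of this value are *optimal*. A null $u$ determines the head of every trigger creating it, and we denote this atom by $H_u$.

**Lemma 5.** *One can choose an optimal derivation $d_A$ for each derivable atom $A$ so that every subtree of $d_A$ with root $B$ equals $d_B$. If a null $u$ occurs in $A$, then $d_{H_u}$ is a subtree of $d_A$ and its last trigger creates $u$.*

*Proof.* Order the derivable atoms by decreasing $\mathcal M$, and then by increasing least height of an optimal derivation. By Lemma 4, this order is well-founded.

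Take an optimal derivation of $A$ of least height. The subtree at a child $B$ of the root has value between $\mathcal M(A)$ and $\mathcal M(B)$. So either $\mathcal M(B)>\mathcal M(A)$, or the two degrees agree and that subtree is optimal and lower. In both cases $B$ precedes $A$. Define $d_A$ by replacing each such subtree with $d_B$. This cannot decrease the value.

A null in the head of a trigger is created by the trigger or occurs in its body. Since facts have no nulls, some node of $d_A$ creates $u$, and this node is labelled $H_u$. ∎

The *height* of $A$ is that of $d_A$. The last trigger of $d_A$, if there is one, is the *canonical trigger* of $A$.

**Theorem 6.** *$\mathcal M$ is a witnessed model. For every witnessed model $\mathcal I$ there is a map $h$ fixing constants with $\mathcal M(A)\le\mathcal I(hA)$ for all $A$. Hence $G$ is entailed with degree $c$ if and only if $\mathcal M(G)\ge c$. For left-continuous $t$-norms, this equivalence also holds for entailment over all models.*

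*Proof.* If some body atom of a trigger is not derivable, the body has degree $0$ in $\mathcal M$. Otherwise, optimal derivations of the body atoms combine into a derivation of the head. So $\mathcal M$ is a witnessed model.

Let $\mathcal I$ be any model and let $\delta>0$. If $\mathcal I$ is witnessed, we also allow $\delta=0$. We define $h$ on the terms of derivable atoms by induction on height. Suppose $A$ has canonical trigger $(r,\rho)$. Then $h$ is already defined on the body. By Lemma 5, the nulls created by this trigger occur in no other atom of at most the same height. We can therefore map them so that

$$\mathcal I(hA)\ge\big(\mathcal I(h\rho B_1)\odot_r\cdots\odot_r\mathcal I(h\rho B_m)\big)-\delta .$$

It follows that $\mathcal I(hA)\ge\mathrm{val}_\delta(d_A)$, where $\mathrm{val}_\delta$ subtracts $\delta$ at each inner node and truncates at $0$. Taking $\delta=0$ proves the claim for witnessed models. For left-continuous $t$-norms, $\mathrm{val}_\delta(d_G)$ tends to $\mathrm{val}(d_G)$ as $\delta$ decreases to $0$. Since $hG=G$, we get $\mathcal I(G)\ge\mathcal M(G)$ in every model. ∎

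Our polynomial algorithms reduce the computation of $\mathcal M(G)$ to a *finite system*: a finite set of clauses $X\leftarrow f(X_1,\dots,X_m)$ with $f$ conjunctive and $m\ge0$. A *solution* assigns degrees to the unknowns so that each left-hand side is at least its right-hand side. The next lemma is Knuth's generalisation of Dijkstra's algorithm [19], which is also the argument behind the truth-greedy chase.

**Lemma 7.** *The least solution of a finite system can be computed in polynomial time. It gives each unknown the maximal value of a finite tree of clauses deriving it, or $0$ if there is none.*

*Proof.* Start with all unknowns at $0$. Repeatedly choose a violated clause with the largest right-hand side, and raise its left-hand side to that value. Any right-hand side that changes contains the raised unknown, so it does not exceed the chosen value. The chosen values are thus non-increasing, and each unknown is raised at most once. Each positive final value is the value of a tree of clauses, and no such tree exceeds any solution. ∎

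## 4 Depth-Bounded Chases

Let $\Pi$ be eventually guarded with parameter $k$. From now on, a term is *shallow* if its depth is at most $k+1$, and *deep* otherwise. If a trigger in a derivation has a deep term in its head, then its rule has a guard.

We prove a fuzzy counterpart of the bounded guard-depth property of [10]. The deep parts of a derivation fall into separate regions. We describe each region by trees over an alphabet that does not depend on the data, and then replace it by a member of a basis.

### 4.1 Seeds and Local Derivations

A *seed* is a pair $\beta=(r,\mathbf t)$, where $r$ has existential variables and $\mathbf t$ is a tuple for its frontier of maximal depth exactly $k+1$. Let $T_\beta$ be the least set that contains the nulls $f_{r,z}(\mathbf t)$ and contains $f(\mathbf s)$ whenever all entries of $\mathbf s$ lie in $T_\beta\cup\mathbf t$ and at least one lies in $T_\beta$.

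Every term in $T_\beta$ has subterms of depth $k+2$, and all of these have the form $f_{r,z}(\mathbf t)$. Thus the sets $T_\beta$ consist of deep terms and are pairwise disjoint. An atom *belongs to* $\beta$ if all its terms lie in $T_\beta\cup\mathbf t$ and at least one lies in $T_\beta$.

**Lemma 8.** *Every derivable atom with a deep term belongs to exactly one seed.*

*Proof.* Uniqueness follows from disjointness. For existence, use induction on a derivation and consider its last trigger. If the image of the frontier has no deep term, then the trigger creates a deep term. So the rule and this image form a seed, to which the head belongs.

Otherwise the guard has a deep term and, by induction, belongs to some $\beta$. The image of the frontier then lies in $T_\beta\cup\mathbf t$ and meets $T_\beta$. Hence the head belongs to $\beta$. ∎

Fix fresh constants $a_1,\dots,a_w$. A *local rule* is a triple $(r,J,\lambda)$ with the following properties.

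1. $J$ is a set of indices of body atoms of $r$. We call these atoms *inner* and the others *outer*.
2. $\lambda$ maps into $\{a_1,\dots,a_w\}$. Its domain consists of the variables that occur in an outer atom and also in an inner atom or in the frontier.
3. The frontier variables outside the domain of $\lambda$, if any, occur together in one inner atom.

There are finitely many local rules. A *local derivation* is a finite tree in which each node carries a local rule $(r,J,\lambda)$ and an assignment $\sigma\supseteq\lambda$. The assignment sends the frontier and the variables of the inner atoms to Skolem terms over $a_1,\dots,a_w$. The node derives $H(r,\sigma)$ and has one child deriving $\sigma B_j$ for each $j\in J$. Outer atoms need no derivation, and the leaves are the nodes with $J=\emptyset$. The *skeleton* of a local derivation keeps only the local rules.

A *query* $q$ is a list of at most $\ell$ atoms over variables and $a_1,\dots,a_w$. Up to renaming, there are finitely many queries. A *local match* of $q$ consists of a substitution $\mu$ and a local derivation of each atom of $\mu q$. By Higman's theorem, we can choose for each $q$ a finite set $\mathcal B_q$ of local matches whose tuples of skeletons form a basis for those of all local matches of $q$. Put

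$$N=k+1+\text{the maximal depth of a term occurring in any }\mathcal B_q .$$

This definition involves neither the dataset nor the $t$-norms. Proposition 14 shows that $N$ can be computed.

### 4.2 Bounding the Depth

**Lemma 9.** *Let $d_1,\dots,d_m$, with $m\le\ell$, be derivations of $A_1,\dots,A_m$. There are a map $g$ on the terms of these atoms that fixes shallow terms, and derivations $d_i'$ of $gA_i$ that use only terms of depth at most $N$, such that $\mathrm{val}(d_i')\ge\mathrm{val}(d_i)$ for all $i$.*

*Proof.* We use induction on the maximal height of the $d_i$.

Suppose first that $A_i$ has only shallow terms. If $d_i$ is a leaf, keep it. Otherwise let $(r,\rho)$ be its last trigger, and apply the induction hypothesis to the children of the root, obtaining a map $g'$. The image of the frontier is shallow, so $(r,g'\rho)$ still has head $A_i$. This gives $d_i'$.

By Lemma 8, the remaining atoms are partitioned by their seeds, and different parts share only shallow terms. We can define $g$ on each part separately. So assume that $A_1,\dots,A_m$ all belong to one seed $\beta$, whose tuple has the distinct entries $t_1,\dots,t_n$.

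*Passing to a local match.* Define $\pi(t_i)=a_i$, and $\pi(f(\mathbf s))=f(\pi\mathbf s)$ for $f(\mathbf s)\in T_\beta$. In the other direction, let $\theta$ substitute $t_i$ for $a_i$ if $i\le n$, and $t_1$ for the remaining $a_i$. Then $\theta\pi$ is the identity, and $\theta$ increases depth by at most $k+1$.

The *top* of $d_i$ consists of the nodes whose path to the root contains only atoms belonging to $\beta$. Let $v$ be such a node. It is not a leaf, so it has a trigger $(r,\rho)$. Let $J$ index its children that belong to $\beta$.

By Lemma 8, the other children contain no term of $T_\beta$. A variable shared by an outer atom with an inner atom or the frontier therefore takes one of the values $t_1,\dots,t_n$. Let $\lambda$ be the restriction of $\pi\rho$ to these variables. The guard of $r$ is either inner, or outer with the whole frontier in the domain of $\lambda$. Hence $(r,J,\lambda)$ is a local rule.

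The head at $v$ has a deep term, so any nulls created at $v$ are deep and lie in $T_\beta$. It follows that $\pi H(r,\rho)=H(r,\pi\rho)$, and so $\pi$ turns the tops into local derivations. They form a local match of the query $q$ obtained from $A_1,\dots,A_m$ by replacing each $t_i$ with $a_i$ and each deep term $u$ with a variable $x_u$.

Choose $(\mu,e_1,\dots,e_m)\in\mathcal B_q$ whose skeletons lie below those of the tops. Put $g(u)=\theta\mu(x_u)$ for deep $u$, and let $g$ fix shallow terms. Then $gA_i$ is the $\theta$-image of the atom derived by $e_i$. It remains to prove the following.

*Claim.* Let $e$ be a subtree of some $e_i$, deriving $E$. Let $v$ be a node of a top such that the skeleton of $e$ lies below the skeleton of the top at $v$. Then $\theta E$ has a derivation with terms of depth at most $N$ and with value at least that of the original derivation at $v$.

We argue by a second induction, on the definition of $\trianglelefteq$. If the skeleton of $e$ lies below the skeleton at an inner child of $v$, apply the claim to that child. Its value is at least the value at $v$.

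Otherwise $v$ and the root of $e$ carry the same local rule $(r,J,\lambda)$, and their inner children are related pairwise. Let $\rho$ be the grounding at $v$ and $\sigma$ the assignment at the root of $e$. The second induction gives derivations of $\theta\sigma B_j$ for $j\in J$. The outer children of $v$ have smaller height than the derivation containing $v$. So the first induction, applied to them jointly, gives a map $g_v$ and derivations of $g_v\rho B_j$ for $j\notin J$. All these derivations respect the depth bound, and each has at least the value of the corresponding child of $v$.

Let $\rho'$ be $\theta\sigma$ on the frontier and the inner atoms, and $g_v\rho$ on the outer atoms. The two parts overlap exactly on the domain of $\lambda$. There $\rho(x)$ is shallow, and

$$\theta\sigma(x)=\theta\lambda(x)=\theta\pi\rho(x)=\rho(x)=g_v\rho(x).$$

Thus $(r,\rho')$ is a trigger, and its head is $\theta E$. By monotonicity, the resulting derivation has at least the value at $v$. ∎

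**Theorem 10.** *For every dataset, every derivable goal has an optimal derivation with terms of depth at most $N$. Hence Entailment for eventually guarded programs is in P in data complexity.*

*Proof.* The first statement is Lemma 9 applied to $d_G$. For the second, take one unknown for each atom whose terms are built over $C$ and have depth at most $N$. Take one clause for each fact, and one for each trigger whose body and head consist of such atoms. This system has polynomial size. By Lemma 7, its least solution gives $G$ the value $\mathcal M(G)$. ∎

Solving this system amounts to running the truth-greedy chase while ignoring triggers that create nulls of depth greater than $N$.

## 5 Warded and Sticky Programs

Warded programs admit no such depth bound. Consider the rules

$$R(x,u)\odot E(x,y)\to\exists v\,T(y,u,v),\qquad T(y,u,v)\to R(y,v),\qquad R(y,v)\to\mathit{Reach}(y).$$

They need nulls of depth $n$ to follow a path of length $n$. We will instead use the fact that a rule body refers to only a few branches of the chase, which can be optimised one segment at a time.

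### 5.1 Eventually Warded Programs

Let $\Pi$ be eventually warded with parameter $k$, and write *bounded* for $k$-bounded. If $r$ has an unbounded frontier variable, let $W_r$ be its ward. Otherwise let $W_r$ be a dummy atom $\top$ with $\mathcal M(\top)=1$. The body atoms other than $W_r$ are the *side atoms*.

A *context* is a pair $p=(r,\alpha)$, where $\alpha$ maps the bounded variables of $r$ to terms over $C$ of depth at most $k$. Let $s(p)$ be the maximum, over all groundings extending $\alpha$, of the $\odot_r$-product of the $\mathcal M$-degrees of the side atoms. An empty product is $1$, and the maximum exists by Lemma 4.

Unbounded variables of side atoms occur neither in the ward nor in the frontier, so they can be assigned independently of both. Hence every extension $\rho$ of $\alpha$ to the variables of $W_r$ satisfies

$$\mathcal M(H(r,\rho))\ge\mathcal M(\rho W_r)\odot_r s(p).\tag{2}$$

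We arrange the derivable atoms in a tree with root $\top$, in the manner of the warded forest of [5]. The parent of $A$ is $\rho W_r$ if $A$ has canonical trigger $(r,\rho)$, and $\top$ if $d_A$ is a leaf. A deep term of $A$ is either created by the canonical trigger or is the value of an unbounded frontier variable. In the second case it occurs in the parent. Therefore:

$$\text{the atoms containing a deep term }u\text{ form a connected subtree with root }H_u.\tag{3}$$

Fix $(2\ell+2)w$ symbols called *names*. A *template* is $\top$ or an atom whose arguments are names or shallow terms over $C$. A *plan* is a rooted tree with at most $2\ell$ nodes, in which each node $v$ carries a template $A_v$. The root carries $\top$, and the nodes containing any given name must be connected. There are polynomially many contexts, templates and plans.

Our finite system has an unknown $S[p]$ for each context, and an unknown $X[P,v,A]$ for each plan $P$, node $v$ and template $A$. We abbreviate $X[P,v,A_v]$ to $X[P,v]$. In the following clauses, $v$ is a node with parent $v'$.

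**(a)** $X[P,\mathit{root}]\leftarrow1$ and $X[P,v,A_{v'}]\leftarrow X[P,v']$.

**(b)** $X[P,v,A]\leftarrow\min\{X[P,v,\top],\mathcal D(A)\}$ for each fact $A$.

**(c)** $X[P,v,A']\leftarrow X[P,v,A]\odot_r S[p]$ for $p=(r,\alpha)$, whenever an extension $\sigma$ of $\alpha$ maps $W_r$ to $A$ and $A'$ arises from $\sigma H$ as follows. If $\sigma$ maps the whole frontier to terms of depth at most $k$, the existential variables become the corresponding Skolem terms. Otherwise they become distinct names that occur in neither $A$ nor $A_{v'}$.

**(d)** $S[p]\leftarrow X[P,v_1]\odot_r\cdots\odot_r X[P,v_m]$ for $p=(r,\alpha)$ and any nodes $v_1,\dots,v_m$, whenever an extension of $\alpha$ maps the side atoms of $r$ to $A_{v_1},\dots,A_{v_m}$.

Let $P_G$ be the plan with a single edge, from the root to a node $v_G$ carrying $G$.

**Theorem 11.** *The least solution gives $X[P_G,v_G]$ the value $\mathcal M(G)$. Hence Entailment for eventually warded programs is in P in data complexity.*

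*Proof.* *The value is at most $\mathcal M(G)$.* Freeze each $S[p]$ at $s(p)$, and let $Y$ be the least solution of (a)–(c). For each plan $P$ we construct, from the root downwards, a map $h$ from names to terms such that

$$\mathcal M(hA_v)\ge Y[P,v]\quad\text{for all nodes }v.\tag{4}$$

This holds at the root. Suppose the parent $v'$ of $v$ has been treated. By connectedness, a name of $A_v$ that is absent from $A_{v'}$ has not been assigned yet. If $Y[P,v]=0$, assign such names arbitrarily.

Otherwise, Lemma 7 gives a sequence of clauses (b) and (c), passing through templates $A_{v'}=A^0,\dots,A^n=A_v$, that turns the value $Y[P,v']$ into $Y[P,v]$. Instantiate these templates in turn, starting with $hA^0$. Names inherited from the previous template keep their values, and new names receive the nulls created by the instantiated rule. Each instantiated atom has $\mathcal M$-degree at least the value reached so far. For (b) this is immediate, and for (c) it follows from (2).

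New names avoid $A_{v'}$, so a name common to $A_{v'}$ and $A_v$ keeps its value throughout. The last instantiation therefore extends $h$ as required.

By (4), the right-hand side of each clause (d) is at most $s(p)$. So $Y$ and $s$ solve the whole system and bound its least solution. Applying (4) to $P_G$ gives the upper bound.

*The value is at least $\mathcal M(G)$.* Take at most $\ell$ derivable atoms, and add $\top$ and all their pairwise lowest common ancestors in the tree of atoms. This gives at most $2\ell$ nodes. Connect each to its nearest proper ancestor among them, and name their deep terms injectively, using at most $2\ell w$ names. By (3), the result is a plan $P$.

We show that in the least solution each $X[P,v]$ is at least the $\mathcal M$-degree of the atom at $v$. The proof is by induction on the maximal height of the chosen atoms and, within $P$, from the root downwards.

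For an edge from $v'$ to $v$, follow the corresponding path in the tree of atoms. By (3), each deep term is present on an interval of this path. Two consecutive atoms have at most $2w$ terms. Hence the $2w$ spare names suffice to name the remaining deep terms on the path, injectively on any two consecutive atoms. Also by (3), a deep null created at a step occurs in no proper ancestor of that step's head. So each step is an instance of (b) or (c).

A step (b) reaches a fact $A$ with $\mathcal M(A)=\mathcal D(A)$. At a step (c), the side atoms of the canonical trigger have smaller height than its head. The induction hypothesis and (d) show that $S[p]$ is at least the product of their $\mathcal M$-degrees. By Lemma 5, this product combined with the degree of the parent equals the degree of the head. Thus the bound passes along the path.

If $G$ is derivable, choosing the single atom $G$ gives the plan $P_G$. If it is not, $\mathcal M(G)=0$ and there is nothing to prove. ∎

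### 5.2 Weakly Sticky Programs

**Theorem 12.** *Entailment for weakly sticky programs is in P in data complexity.*

*Proof.* The value of an unmarked variable occurs in the head of its trigger. By the definition of marking, it is again the value of an unmarked variable at the parent node. So it persists to the root, and in a derivation of $G$ it must be a constant. Choose $k$ larger than all finite ranks. Then, in any derivation of $G$, every variable occurring more than once in a body takes a value of depth at most $k$.

Take an unknown for each atom whose arguments are shallow terms over $C$ or an extra symbol $*$. Take a clause for each fact. Take also a clause for each rule and each assignment of such arguments to its body variables that sends no repeated variable to $*$. In the head of this clause, the existential variables become Skolem terms if the whole frontier is sent to terms of depth at most $k$, and become $*$ otherwise.

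Replacing all deep terms by $*$ turns a derivation of $G$ into a tree of clauses with the same value. Conversely, a tree of clauses for $A$ gives a derivation, with the same value, of an atom that agrees with $A$ outside the positions of $*$. This follows by induction: a variable sent to $*$ occurs only once in the body, so it can take whichever term the corresponding child supplies.

The least solution of this polynomial-size system therefore gives $G$ the value $\mathcal M(G)$. ∎

Together with Theorem 6, this completes the proof of Theorem 3.

## 6 Transferring Decidability

We now compute bases with the help of a classical reasoner. The method follows Valk and Jantzen [23]: keep adding elements that lie above none of those found so far.

For a finite set $\mathcal B$ of trees, let the *state* of a tree $t$ be the set of subtrees $s$ of members of $\mathcal B$ with $s\trianglelefteq t$. There are finitely many states. By the definition of $\trianglelefteq$, the state of $a(t_1,\dots,t_n)$ is computable from $a$ and the states of the $t_i$.

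An *annotation* of $\Pi$ is a classical program in which every rule arises from a rule of $\Pi$ by replacing the $t$-norm with conjunction and attaching superscripts to the predicate occurrences.

**Theorem 13.** *Suppose classical entailment of ground atoms is decidable for the annotations of the programs in a class. Then Entailment for that class is decidable, using finitely many evaluations of $t$-norms and comparisons of degrees. This applies to weakly guarded and weakly frontier-guarded programs.*

*Proof.* The *skeleton* of a derivation keeps the rules at the inner nodes and the facts at the leaves. It determines the value. We maintain a finite set $\mathcal B$ of skeletons of derivations of $G$, initially empty.

Annotate each fact with its state. For every rule $r$ and all states $s_1,\dots,s_m$, form the rule

$$B_1^{s_1}\wedge\dots\wedge B_m^{s_m}\to\exists\mathbf z\,H^s,$$

where $s$ is the state computed from $r,s_1,\dots,s_m$. Erasing the annotations from predicates and Skolem symbols turns a derivation of $G^s$ into a derivation of $G$ whose skeleton has state $s$.

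Conversely, $d_G$ lifts to the annotated program. Annotate each atom $A$ with the state of the skeleton of $d_A$. Then rename each null $u$ recursively, using the Skolem symbol of the annotated rule applied at $H_u$. By Lemma 5, this renaming is well defined.

While some $G^s$ with $s\cap\mathcal B=\emptyset$ is classically entailed, find a derivation of it by enumeration, add the skeleton of its erasure to $\mathcal B$, and rebuild the annotation. Each new skeleton lies above no earlier one, so the loop stops by Higman's theorem.

At that point, if $G$ is derivable, the skeleton of $d_G$ lies above a member of $\mathcal B$. By (1), $\mathcal M(G)$ is the largest value in $\mathcal B$, or $0$ if $\mathcal B$ is empty.

Finally, every affected position of an annotation comes from an affected position of $\Pi$. Annotations therefore preserve weak frontier-guardedness, for which classical entailment is decidable [3, 4]. ∎

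The same method makes Section 4 effective.

**Proposition 14.** *A depth bound $N$ as in Theorem 10 is computable from $k$ and the rules of $\Pi$, without access to their $t$-norms.*

*Proof.* We build each $\mathcal B_q$ by the same loop, taking states with respect to the skeletons found so far. It suffices to decide whether $q$ has a local match whose skeletons have prescribed states.

Consider a local rule $(r,J,\lambda)$ and a choice of states for its inner atoms, and let $s$ be the resulting state. Let $\varphi$ be the conjunction of the annotated inner atoms and $\mathbf x$ the frontier tuple, both instantiated by $\lambda$. With fresh predicates $U_r$ and $F_r$, form the classical rules

$$\varphi\to U_r(\mathbf x),\qquad U_r(\mathbf y)\to\exists\mathbf z\,F_r(\mathbf y,\mathbf z),\qquad\varphi\wedge F_r(\mathbf x,\mathbf z)\to H^s(\mathbf x,\mathbf z).$$

The first is a fact if $J=\emptyset$. The second is included once for each $r$, and we identify its Skolem symbols with those of $r$. These rules derive $A^s$ exactly when $A$ has a local derivation with state $s$. They are frontier-guarded, by condition 3 on local rules and because $F_r$ guards the third rule. The question thus becomes conjunctive query entailment under frontier-guarded rules with constants, which is decidable [3]. ∎

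Theorem 13 gives no useful time bound. For the standard $t$-norms we can obtain one by type elimination.

**Theorem 15.** *Consider weakly guarded programs whose $t$-norms all lie in $\{\min,\odot_{\text{Ł}}\}$ or all lie in $\{\min,\odot_{\mathrm{prod}}\}$. If the degrees and $c$ are rationals in binary, Entailment is ExpTime-complete in data complexity, with the cost of arithmetic included.*

*Proof.* Classical entailment is already ExpTime-hard for a fixed weakly guarded program [9]. For the upper bound, let $n$ be the input length and assume $c>0$.

There is a set $V_c$ of $2^{\mathrm{poly}(n)}$ rationals, each of at most exponential length, that contains $0$ and $V\cap[c,1]$. In the Łukasiewicz case, take the multiples of $1/q$ in $[0,1]$, where $q$ is the product of the input denominators. In the product case, take $0$ and the products of input degrees with exponents at most $n2^n$. These suffice because input degrees below $1$ are at most $1-2^{-n}$, while $c\ge2^{-n}$.

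A *type* $\tau$ assigns values in $V_c$ to the atoms over $C$ and $w$ names, subject to three conditions:

- $\tau(G)=0$;
- $\tau(A)\ge\mathcal D(A)$ for all facts of degree at least $c$;
- $\tau(A)=0$ if $A$ has a name at a position that is not affected.

A *demand* of $\tau$ is a rule with a grounding $\rho$ over $C$ and the names whose body has a degree $b\ge c$ in $\tau$. A type *meets* the demand if it agrees with $\tau$ on all atoms over $C$ and the image of the frontier, and gives some instance of $\rho H$ degree at least $b$. A set of types is *closed* if every demand of a member is met by a member. There are $2^{\mathrm{poly}(n)}$ types, so repeated deletion finds the greatest closed set in exponential time. We claim that it is nonempty if and only if $\mathcal M(G)<c$.

Suppose $\mathcal M(G)<c$. Every map $h$ from names to nulls defines a type, by taking $\mathcal M(hA)$ and replacing values below $c$ with $0$. These types form a closed set. To meet a demand, keep $h$ on the image of the frontier and use the other names for the created nulls.

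Conversely, unravel a nonempty closed set into a tree. Each node has a child meeting each of its demands. The child shares the nulls for the names in the image of the frontier and uses fresh nulls for the other names. The nodes containing all nulls of a given atom are connected and agree on that atom. This defines an interpretation $\mathcal I$, with degree $0$ for atoms lying in no node.

Suppose a grounded body has degree at least $c$ in $\mathcal I$. Its harmless variables take values in $C$, and its harmful variables occur together in one atom. So the body lies in one node, and a child of that node supplies a witness. The construction of $h$ in Theorem 6 therefore applies to all atoms of $\mathcal M$-degree at least $c$. Since $\mathcal I(G)=0$, we conclude that $\mathcal M(G)<c$. ∎

## 7 Discussion and Future Work

**Summary.** Termination of the chase is not needed for tractable reasoning in $t$-Datalog$^\exists$. Over witnessed models, and over all models for left-continuous $t$-norms, guarded, frontier-guarded, warded and weakly sticky programs keep their classical data complexity. Weakly frontier-guarded programs remain decidable.

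**Discussion.** The arguments of Section 4 and Theorem 13 use only that rule bodies denote conjunctive functions. They therefore also apply, over witnessed models, to bodies that nest several $t$-norms. Since $N$ does not depend on the $t$-norms, one depth bound serves every choice of connectives for a given set of rules.

**Future work.** We have shown that $N$ is computable but have given no explicit bound on it, so the combined complexity of guarded programs remains open. For weakly guarded programs with $t$-norms outside Theorem 15, we have proved decidability only. It would be interesting to know whether some combination of $t$-norms raises their data complexity above ExpTime.
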